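\documentclass{article}

\usepackage[letterpaper,textheight=9in,textwidth=6in,top=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\OS}{\mathrm{OS}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
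\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Universal optimality of one-step differentiation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
One-step differentiation, or Jacobian-free backpropagation, is usually analyzed as a cheap and biased substitute for implicit differentiation. We compare it instead with all polynomial-time algorithms, on the task of globally minimizing an average loss of fixed points. For every compact convex family of maps with unique fixed points, parameterized affinely, and for every continuous loss, we determine the exact threshold of approximability. It is attained by backpropagating a suitable function of the state through a single step, and any improvement is NP-hard. Neither contraction nor convexity of the loss is assumed. For wide contractive layers, the optimal method is ordinary one-step differentiation of a smooth strongly convex surrogate loss. Differentiating two or more steps, or differentiating exactly, can destroy these guarantees whatever the surrogate.
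\end{abstract}

\section{Introduction}

Equilibrium networks \cite{bai}, optimization layers \cite{amos} and many bilevel problems ask for a parameter $\theta$ such that the solution of a fixed point equation $x=F(x,\theta)$ has a small loss. The gradient of this objective involves the inverse of $I-J_xF$. \emph{One-step differentiation} ignores this inverse and backpropagates through one application of $F$ only. Bolte, Pauwels and Vaiter \cite{bpv} bound the resulting error in terms of the contraction factor $\rho$ of $F$, and deduce that the method finds approximate critical points when $\rho$ is small.

This leaves open what is really lost by dropping the other steps. The method is also used when $\rho$ is not small, and since the problem is nonconvex, an accurate gradient does not imply a good solution. We therefore measure the method by the loss it reaches, relative to the global minimum, and compare it with the best that any efficient algorithm can guarantee. When $F$ is affine in $\theta$, nothing is lost in the worst case, provided that the right vector is backpropagated.

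\paragraph{Contributions.}
We fix a \emph{layer}, that is, a compact convex family of maps with unique fixed points, and a continuous loss $\ell$. An instance consists of many copies of the layer which depend affinely on a shared parameter. To the layer and the loss we attach a function $\ell^{\OS}\le\ell$ of the state, the \emph{one-step envelope}. The main result is a dichotomy, valid for every continuous function $h$ of the state.
\begin{itemize}
\item If $h\le \ell^{\OS}$, one-step differentiation finds, from any initialization, a parameter at which the average of $h$ is at most the global minimum of the average of $\ell$, up to any prescribed error (Theorem~\ref{th:upper}). The backpropagated vector is a function of the state alone, chosen independently of the instance.
\item If $h>\ell^{\OS}$ at a single attainable state, the same task is NP-hard (Theorem~\ref{th:lower}).
\end{itemize}
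This gives the exact approximability curve of every layer and every loss (Corollary~\ref{cor:threshold}). It covers hidden units, constrained or nonsmooth inner problems, and maps which do not contract.

We then identify the vector to backpropagate. Under a constraint on Jacobians, it is a minimax solution of the adjoint equation (Proposition~\ref{prop:adjoint}). For wide Euclidean contractions and any separable loss, it is the gradient of a smooth strongly convex surrogate, so the algorithm of \cite{bpv} is optimal after a mere change of loss (Theorem~\ref{th:wide}). Table~\ref{tab:thresholds} gives examples. Finally, the number of differentiated steps matters: for $\rho$ close to $1$, with two steps or more, or with implicit differentiation, no surrogate loss gives any global guarantee (Proposition~\ref{prop:more}).

\paragraph{Related works.}
Truncated and Jacobian-free gradients are studied in \cite{shaban,fung,geng,bpv,davy}, mainly through their distance or their angle to the true gradient. Convergence to stationary points is proved in \cite{gelphman} under conditioning and variance assumptions. Convergence to a minimizer is known for particular models: with exact gradients for linear or overparameterized equilibrium networks \cite{kawaguchi,ling}, and with truncated gradients for suitably initialized single-index models \cite{dandapanthula}. Single-level majorants of bilevel objectives are developed in \cite{geiping}. On the negative side, polynomial bilevel programming is $\Sigma_2^p$-hard \cite{blpv}. These works do not give matching upper and lower bounds on the attainable loss.

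Our arguments borrow from other areas. That a deliberately wrong gradient may converge globally is known for pseudolinear regression \cite{ljung} and single neurons \cite{auer,kakade}, and is the principle of non-oblivious local search \cite{filmus}. Error signals which depend only on the state appear as synthetic gradients in \cite{jaderberg}. Our upper bound combines online gradient descent \cite{zinkevich} with an inequality in the spirit of local smoothness of games \cite{roughgarden}. Our reduction is of the kind used for covering problems \cite{feige,barman}, and uses the collision value of a projection game \cite{dinur}. The form of the result, one algorithm which is optimal for every problem of a class, has precedents for constraint satisfaction \cite{raghavendra} and for taxes in congestion games \cite{paccagnan}.

\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
Layer & Loss & Optimal guarantee when $\OPT\le c$\\
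\midrule
Any & Any & $\Psi(c)$, see \eqref{eq:Psi}\\
$\rho$-contractions for a norm & The same norm & ratio $\kappa$\\
Scalar $\rho$-contractions & Exponential & ratio $(\kappa-1)\kappa^{1/(\kappa-1)}/(e\log\kappa)$\\
Wide Euclidean $\rho$-contractions & Mean absolute value & $c+\rho\sqrt{c(1-c)/(1-\rho^2)}$\\
\bottomrule
\end{tabular}
\caption{Guarantees attained by one-step differentiation, up to an arbitrarily small additive error, and NP-hard to improve. Here $\kappa=(1+\rho)/(1-\rho)$. In the last line, $c\le1-\rho^2$ and the optimal states have coordinates in $[-1,1]$.}
\label{tab:thresholds}
\end{table}

\section{One-step differentiation with an error signal}

\subsection{Layers, instances and algorithm}

Unless stated otherwise, norms are Euclidean and random variables take finitely many values.

\begin{assumption}[Layer and loss]\label{ass:main}
The set $\cX\subset\RR^d$ is compact. The \emph{layer} $\cF$ is a nonempty convex set of continuous maps from $\cX$ to $\RR^d$, compact for the uniform norm, and each $f\in\cF$ has exactly one fixed point $\bar x(f)$ in $\cX$. The \emph{loss} $\ell\colon\RR^d\to[0,\infty)$ is continuous.
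\end{assumption}

This assumption is in force throughout. If $f_k\to f$, every cluster point of $\bar x(f_k)$ is fixed by $f$. Hence $\bar x$ is continuous, and the set of attainable states $\cS=\bar x(\cF)$ is compact.

An \emph{instance} consists of a nonempty compact convex set $\Theta\subset\RR^m$ and maps $F_1,\dots,F_N\colon\cX\times\RR^m\to\RR^d$, \emph{affine in the second variable}, such that $F_i(\cdot,\theta)\in\cF$ for all $\theta\in\Theta$. It comes with positive bounds $R\ge\operatorname{diam}\Theta$ and $L\ge\sup_{i,x}\|J_\theta F_i(x,\theta)\|_\op$. Let $\bar x_i(\theta)$ be the fixed point of $F_i(\cdot,\theta)$. For $h\colon\RR^d\to\RR$, set
\begin{equation}\label{eq:problem}
\cL_h(\theta)=\frac1N\sum_{i=1}^N h(\bar x_i(\theta)),\qquad \OPT=\min_{\theta\in\Theta}\cL_\ell(\theta).
\end{equation}
The layer and the loss are fixed, while the numbers $N$ of samples and $m$ of parameters are arbitrary.

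\begin{example}\label{ex:layers}
The following families are layers. In (b) and (c), $\cX$ is a ball containing all fixed points.

(a) All $\rho$-contractions of a compact convex set into itself, for a given norm and $\rho<1$.

(b) The equilibrium equation $z=\sigma(Wz+b)$, with $\sigma$ $1$-Lipschitz, $\|W\|_\op\le\rho<1$ and $b$ in a closed ball. With the pre-activation as state, it reads $x=W\sigma(x)+b$, which is affine in $(W,b)$. The loss is then composed with $\sigma$ and with a fixed readout. It is typically nonconvex and may ignore hidden units.

(c) The inner problem $\min_z\frac12z^TQz+q^Tz+r(z)$, where $r$ is a fixed proper closed convex function, for instance a constraint or an $\ell_1$ penalty, and $(Q,q)$ ranges over a compact convex set on which $Q\succ0$. The solution is $\operatorname{prox}_{\alpha r}(x)$, where $x=(I-\alpha Q)\operatorname{prox}_{\alpha r}(x)-\alpha q$ and $\alpha>0$. This equation is affine in $(Q,q)$.

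(d) The maps $x\mapsto P^Tx$ on the simplex, for $P$ in a compact convex set of irreducible stochastic matrices. These need not be contractions.
\end{example}

An \emph{error signal} is a map $p\colon\RR^d\to\RR^d$. We study the following method.

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{Algorithm 1} (One-step differentiation with error signal $p$).\\
\textbf{Input:} $\theta_0\in\Theta$, step $\eta>0$, inner accuracy $\delta\ge0$, horizon $T$.\\
\textbf{For} $t=0,\dots,T-1$:\\
\hspace*{1em}\texttt{stop\_gradient}: with any solver, find $x_{t,i}\in\cX$ with $\|x_{t,i}-\bar x_i(\theta_t)\|\le\delta$, for each $i$.\\
\hspace*{1em}\texttt{with\_gradient}: set $x^+_{t,i}=F_i(x_{t,i},\theta_t)$, for each $i$.\\
\hspace*{1em}Backpropagate $p$ through this step and update:
\[
v_t=\frac1N\sum_{i=1}^NJ_\theta F_i(x_{t,i},\theta_t)^Tp(x^+_{t,i}),\qquad \theta_{t+1}=\operatorname{proj}_\Theta(\theta_t-\eta v_t).
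\]
\end{minipage}}
\end{center}

For $p=\nabla\ell$, this is the hypergradient recursion of \cite{bpv} with a projection. For general $p$, it is obtained by native automatic differentiation of $\ip{\texttt{stop\_gradient}(p(x^+))}{x^+}$. No derivative of $F_i$ in $x$ is used, and none has to exist. We will bound averages over $t$, which also bounds the best iterate.

The next lemma shows that $v_t$ compares the current parameter with any other one, however distant.

\begin{lemma}\label{lem:regret}
If $\|v_t\|\le G$ for all $t$ and $\eta=R/(G\sqrt T)$, then for every $\theta^*\in\Theta$,
\[
\frac1{TN}\sum_{t<T}\sum_{i=1}^N\ip{p(x^+_{t,i})}{x^+_{t,i}-F_i(x_{t,i},\theta^*)}\le\frac{GR}{\sqrt T}.
\]
\end{lemma}

\begin{proof}
Since $F_i$ is affine in $\theta$, we have $J_\theta F_i(x_{t,i},\theta_t)(\theta_t-\theta^*)=x^+_{t,i}-F_i(x_{t,i},\theta^*)$. The left side therefore equals $\frac1T\sum_{t<T}\ip{v_t}{\theta_t-\theta^*}$. As in \cite{zinkevich}, nonexpansiveness of the projection gives
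\[
2\eta\ip{v_t}{\theta_t-\theta^*}\le\|\theta_t-\theta^*\|^2-\|\theta_{t+1}-\theta^*\|^2+\eta^2G^2,
\]
and it remains to sum over $t$.
\end{proof}

\subsection{The one-step envelope}

For $x\in\cS$ and $q\in\RR^d$, define
\begin{equation}\label{eq:envelope}
\Phi(x,q)=\min_{f\in\cF}\big\{\ell(\bar x(f))+\ip{q}{x-f(x)}\big\},\qquad \ell^{\OS}(x)=\sup_{q\in\RR^d}\Phi(x,q).
\end{equation}
The function $\Phi$ is continuous, by compactness of $\cF$, and concave in $q$. A standard duality argument gives a second expression for $\ell^\OS$.

\begin{lemma}\label{lem:duality}
Let $S\subset\RR^d\times[0,\infty)$ contain a point of the form $(0,t)$. Assume that $S$ is compact, or that its projection on $\RR^d$ is the whole space. Then
\[
\sup_{q\in\RR^d}\ \inf_{(v,t)\in S}\ \{t+\ip qv\}=\inf\{t:(0,t)\in\conv S\}.
\]
\end{lemma}

\begin{proof}
The function $V(v)=\inf\{t:(v,t)\in\conv S\}$ is convex, nonnegative and finite at $0$. The left side is its biconjugate $V^{**}(0)$. In the first case $\conv S$ is compact, so $V$ is lower semicontinuous. In the second case $V$ is finite, hence continuous. In both cases $V^{**}=V$ by the Fenchel--Moreau theorem.
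\end{proof}

\begin{corollary}[Mixtures]\label{cor:mixture}
For every $x\in\cS$,
\begin{equation}\label{eq:mixture}
\ell^{\OS}(x)=\min\big\{\EE\,\ell(\bar x(f)):\ f\text{ is a random element of }\cF,\ \bar x(\EE f)=x\big\}.
\end{equation}
In particular, $\min_\cS\ell\le\ell^\OS\le\ell$ on $\cS$.
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:duality} to the compact set $S=\{(x-f(x),\ell(\bar x(f))):f\in\cF\}$, which contains $(0,\ell(x))$. The points of the compact set $\conv S$ are the pairs $(x-(\EE f)(x),\EE\,\ell(\bar x(f)))$. By convexity $\EE f\in\cF$, and by uniqueness of its fixed point, the first component vanishes if and only if $\bar x(\EE f)=x$.
\end{proof}

Formula \eqref{eq:envelope} will provide the algorithm, and formula \eqref{eq:mixture} the hard instances.

\begin{remark}[Comparison with convex envelopes]
By \eqref{eq:mixture}, $\ell^\OS(x)$ is the least value of the convex envelope of $\ell\circ\bar x$ on the fiber $\{f:\bar x(f)=x\}$. Convex envelopes are a classical tool for separable problems \cite{udell}, but this one lives in a space of maps, possibly of infinite dimension. What is specific to fixed points is that the fiber is cut out by the $d$ affine equations $f(x)=x$. Their Lagrange multiplier is precisely a vector to be backpropagated through one step.
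\end{remark}

\subsection{Global analysis of one-step differentiation}

\begin{theorem}[Global guarantee]\label{th:upper}
Let $h\colon\RR^d\to\RR$ be continuous with $h\le\ell^\OS$ on $\cS$, and let $\epsilon>0$. There are a polynomial error signal $p$ and constants $P,\delta>0$, depending only on $\cF,\ell,h,\epsilon$, with the following property. On every instance and from every $\theta_0\in\Theta$, Algorithm~1 with $\eta=R/(PL\sqrt T)$ satisfies
\[
\frac1T\sum_{t<T}\cL_h(\theta_t)\le\OPT+\epsilon+\frac{PLR}{\sqrt T}.
\]
\end{theorem}

\begin{proof}
For each $x_0\in\cS$, choose $q_0$ with $\Phi(x_0,q_0)>h(x_0)-\epsilon/2$. By continuity, $\Phi(x,q_0)>h(x)-\epsilon/2$ for all $x\in\cS$ near $x_0$. Cover $\cS$ by finitely many such neighborhoods and combine the vectors $q_0$ with a partition of unity. Since $\Phi$ is concave in $q$, we obtain a continuous map $p$ with $\Phi(x,p(x))>h(x)-\epsilon/2$ on $\cS$. By compactness, this strict inequality survives small uniform perturbations of $p$, so we may take $p$ polynomial by the Stone--Weierstrass theorem. Thus
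\begin{equation}\label{eq:certificate}
h(x)\le\ell(\bar x(f^*))+\ip{p(x)}{x-f^*(x)}+\epsilon/2\qquad\text{for all }x\in\cS,\ f^*\in\cF.
\end{equation}

Let $P>0$ bound $\|p(f(x))\|$ on $\cX\times\cF$, so that $\|v_t\|\le PL$. The function
\[
\Gamma(x,f,f^*)=\ip{p(f(x))}{f(x)-f^*(x)}
\]
is continuous on the compact set $\cX\times\cF\times\cF$. Choose $\delta>0$ such that moving $x$ by at most $\delta$ changes $\Gamma$ by at most $\epsilon/2$.

Let $\theta^*$ minimize $\cL_\ell$, and take $f=F_i(\cdot,\theta_t)$ and $f^*=F_i(\cdot,\theta^*)$. At $x=\bar x_i(\theta_t)$ we have $f(x)=x$, so the inner product in \eqref{eq:certificate} is $\Gamma(x,f,f^*)$. Replacing $x$ by $x_{t,i}$ in $\Gamma$ gives
\[
h(\bar x_i(\theta_t))\le\ell(\bar x_i(\theta^*))+\ip{p(x^+_{t,i})}{x^+_{t,i}-F_i(x_{t,i},\theta^*)}+\epsilon.
\]
Average over $i$ and $t$, and apply Lemma~\ref{lem:regret} with $G=PL$.
\end{proof}

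\begin{remark}[Labels and cost]
The proof works sample by sample. If samples carry labels from a finite set, each with its own layer and loss, it suffices to use one signal per label. The number of iterations depends on the instance only through $LR$. The signal is constructed once, independently of $N$ and $m$, but we do not claim that its description is polynomial in $d$. Section~\ref{sec:wide} treats a setting where $d$ is unbounded.
\end{remark}

\section{Optimality among polynomial-time algorithms}

\subsection{Hardness of improving on the envelope}

The lower bounds use instances of a simple form. Fix $g_1,\dots,g_J\in\cF$, and let $\Delta_J$ be the probability simplex of $\RR^J$. In a \emph{mixture instance}, $\Theta$ is a product of simplices and
\[
F_i(x,\theta)=\sum_{j=1}^J(M_i\theta)_j\,g_j(x),
\]
where the $M_i$ are rational matrices mapping $\Theta$ into $\Delta_J$. The input is the list of these matrices and of the sizes of the simplices. We call a search task \emph{NP-hard} if, for some choice of $g_1,\dots,g_J$, a polynomial-time algorithm performing it on mixture instances would imply $\mathrm P=\mathrm{NP}$. Such an algorithm may depend arbitrarily on the layer and the loss.

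We use the hardness of label cover, which follows from the PCP theorem \cite{almss} and parallel repetition \cite{raz}. An input is a bipartite graph $(U,V,\cE)$ without isolated vertices, with a map $\pi_e\colon\Sigma_V\to\Sigma_U$ for each edge. A labeling $(a_u)\in\Sigma_U^U$, $(b_v)\in\Sigma_V^V$ \emph{satisfies} the edge $e=(u,v)$ if $\pi_e(b_v)=a_u$.

\medskip
\noindent\textbf{Label cover theorem.} \emph{For every $\gamma\in(0,1)$ there are finite alphabets $\Sigma_U,\Sigma_V$ for which it is NP-hard to distinguish inputs where some labeling satisfies all edges from inputs where no labeling satisfies more than a fraction $\gamma$ of the edges.}
\medskip

The next lemma says that an efficient algorithm can be forced to settle for the mean of a random map, while the optimum realizes the random map itself.

\begin{lemma}\label{lem:hard}
Let $h$ be continuous, let $f$ be a random element of $\cF$, and let $Y$ be a random variable on the same space. Assume that
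\[
\EE\,\ell(\bar x(f))<c\qquad\text{and}\qquad\EE\,h\big(\bar x(\EE[f\mid Y])\big)>s.
\]
Then it is NP-hard to find $\theta\in\Theta$ with $\cL_h(\theta)\le s$, under the promise that there is $\theta^*\in\Theta$ such that $\cL_\ell(\theta^*)<c$ and each $F_i(\cdot,\theta^*)$ is a value of $f$.
\end{lemma}

\begin{proof}
\emph{Constants.} Let $g_1,\dots,g_J$ be the values of $f$. Define
\[
\psi(\mu)=h\Big(\bar x\Big(\sum_j\mu_jg_j\Big)\Big)\quad(\mu\in\Delta_J),\qquad \bar\mu_j=\PP(f=g_j\mid Y).
\]
The function $\psi$ is continuous, and the second hypothesis reads $\EE\,\psi(\bar\mu)>s$. Both hypotheses are stable under small changes of the law of $(Y,f)$ on its support, so we may assume that all probabilities are rational. Choose $\epsilon>0$ with $\EE\,\psi(\bar\mu)\ge s+3\epsilon$. Since $\psi$ is bounded and uniformly continuous, there is $C>\epsilon$ with
\begin{equation}\label{eq:modulus}
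|\psi(\mu)-\psi(\mu')|\le\epsilon+C\|\mu-\mu'\|^2\qquad\text{for all }\mu,\mu'\in\Delta_J.
\end{equation}
Take the alphabets given by the label cover theorem for $\gamma=\epsilon/C$. Let $(f_a)_{a\in\Sigma_U}$ be, conditionally on $Y$, independent copies of $f$. The law of $(Y,(f_a)_a)$ is rational, so it can be realized on a finite set $\Xi$ with the uniform probability. None of these objects depends on the label cover input.

\emph{Construction.} Given an input, let $\theta=(\theta_v)_{v\in V}$ consist of one probability vector on $\Sigma_V$ for each $v\in V$. For $u\in U$, define a probability vector $w_u(\theta)$ on $\Sigma_U$ by
\[
w_u(\theta)_a=\frac1{\deg u}\sum_{e=(u,v)\in\cE}\ \ \sum_{b:\,\pi_e(b)=a}\theta_{v,b}.
\]
Create one sample for each edge $e=(u,v)$ and each $\xi\in\Xi$, with
\[
F_{e,\xi}(\cdot,\theta)=\sum_{a\in\Sigma_U}w_u(\theta)_a\,f_a^\xi,
\]
where $f_a^\xi$ is the value of $f_a$ at $\xi$. This is a mixture instance, computable in polynomial time.

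\emph{Completeness.} Suppose that a labeling satisfies all edges, and let $\theta^*_v$ be the point mass at $b_v$. Then $w_u(\theta^*)$ is the point mass at $a_u$, so $F_{e,\xi}(\cdot,\theta^*)=f^\xi_{a_u}$. Averaging over $\xi$ gives $\cL_\ell(\theta^*)=\EE\,\ell(\bar x(f))<c$.

\emph{Soundness.} Suppose that no labeling satisfies more than a fraction $\gamma$ of the edges, and fix any $\theta\in\Theta$. Draw labels independently, $a_u$ from $w_u(\theta)$ and $b_v$ from $\theta_v$. By definition of $w_u$, the expected number of satisfied edges at $u$ is $(\deg u)\|w_u(\theta)\|^2$. Therefore
\begin{equation}\label{eq:collision}
\frac1{|\cE|}\sum_{e=(u,v)\in\cE}\|w_u(\theta)\|^2\le\gamma.
\end{equation}
Fix $e=(u,v)$ and let $\xi$ be uniform. We have $F_{e,\xi}(\cdot,\theta)=\sum_j\mu_jg_j$ with $\mu_j=\sum_aw_u(\theta)_a\mathbf 1\{f_a=g_j\}$. Given $Y$, the variable $\mu_j$ has mean $\bar\mu_j$ and variance $\bar\mu_j(1-\bar\mu_j)\|w_u(\theta)\|^2$. Summing over $j$ gives $\EE\|\mu-\bar\mu\|^2\le\|w_u(\theta)\|^2$. By \eqref{eq:modulus} and \eqref{eq:collision},
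\[
\cL_h(\theta)\ge\EE\,\psi(\bar\mu)-\epsilon-C\gamma\ge s+\epsilon.
\]

\emph{Conclusion.} Replacing $\psi$ by a fixed rational polynomial, one can evaluate $\cL_h$ within $\epsilon/3$ in polynomial time. Given an algorithm for the search task, run it for its polynomial time bound, and accept if it returns a point of $\Theta$ whose estimated value is at most $s+\epsilon/2$. This distinguishes the two cases of label cover.
\end{proof}

In these instances $L$ is bounded by a constant and one can take $R=\sqrt{2|V|}$. For a fixed accuracy, Algorithm~1 therefore needs $O(|V|)$ iterations on them, with projections onto simplices only.

\begin{theorem}[Optimality]\label{th:lower}
Let $h\colon\RR^d\to\RR$ be continuous, with $h(x)>\ell^\OS(x)$ for some $x\in\cS$. Then there is $\epsilon>0$ such that it is NP-hard to find $\theta\in\Theta$ with $\cL_h(\theta)\le\OPT+\epsilon$.
\end{theorem}

\begin{proof}
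Choose $\ell^\OS(x)<c<s<h(x)$ and set $\epsilon=s-c$. Corollary~\ref{cor:mixture} gives a random $f$ with $\EE\,\ell(\bar x(f))<c$ and $\bar x(\EE f)=x$. Apply Lemma~\ref{lem:hard} with $Y$ constant. Under its promise, $\OPT+\epsilon<s$.
\end{proof}

\subsection{The approximability threshold}

Take $h=\ell/r$ with $r>0$ in Theorems~\ref{th:upper} and~\ref{th:lower}. If $\ell\le r\ell^\OS$ on $\cS$, one-step differentiation reaches $\cL_\ell\le r\,\OPT+\epsilon$ for every $\epsilon>0$. Otherwise this is NP-hard for some $\epsilon>0$. The whole dependence on $\OPT$ is described by
\begin{equation}\label{eq:Psi}
\Psi(c)=\sup\big\{\EE\,\ell(X):\ X\text{ is a random element of }\cS,\ \EE\,\ell^\OS(X)\le c\big\}.
\end{equation}

\begin{corollary}[Exact threshold]\label{cor:threshold}
Let $c>\min_\cS\ell$ and $\epsilon>0$, and consider instances with $\OPT\le c$.
\begin{enumerate}
\item[(i)] With a suitable polynomial signal, Algorithm~1 reaches $\cL_\ell\le\Psi(c)+\epsilon$ within $O(1+L^2R^2)$ iterations. The signal and the implied constant do not depend on the instance.
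\item[(ii)] It is NP-hard to reach $\cL_\ell\le\Psi(c)-\epsilon$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) The function $\Psi$ is finite, concave and nondecreasing on $[\min_\cS\ell,\infty)$, so it has a supergradient $a\ge0$ at $c$. For $x\in\cS$,
\[
\ell(x)\le\Psi(\ell^\OS(x))\le\Psi(c)+a(\ell^\OS(x)-c).
\]
If $a=0$, every parameter is suitable. Otherwise, apply Theorem~\ref{th:upper} to $h=c+(\ell-\Psi(c))/a$ with accuracy $\epsilon/(2a)$, and take $T\ge(2aPLR/\epsilon)^2$.

(ii) Take $X$ nearly optimal in \eqref{eq:Psi}, and move a small part of its mass to a minimizer of $\ell$ on $\cS$. We obtain $\EE\,\ell^\OS(X)<c$ and $\EE\,\ell(X)>\Psi(c)-\epsilon$. Given $X$, draw $f$ from an optimal law in \eqref{eq:mixture}. Then $\EE\,\ell(\bar x(f))<c$ and $\bar x(\EE[f\mid X])=X$. Apply Lemma~\ref{lem:hard} with $Y=X$ and $h=\ell$.
\end{proof}

\begin{example}[Arbitrarily accurate solutions]
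By \eqref{eq:mixture}, $\ell^\OS=\ell$ if and only if $\ell\circ\bar x$ is convex on $\cF$. Unless $\mathrm P=\mathrm{NP}$, this is the only case where \eqref{eq:problem} can be solved efficiently to every fixed accuracy.

Much less is needed for instances with $\OPT=0$. Suppose that $\ell$ vanishes at a single point $y$ of $\cS$. A mixture of maps which fix $y$ also fixes $y$, so $\ell^\OS$ vanishes only at $y$. By \eqref{eq:envelope} it is lower semicontinuous, hence bounded away from zero on $\cS\cap\{\ell\ge\epsilon\}$. Thus $\ell\le\epsilon+C_\epsilon\ell^\OS$ for some $C_\epsilon$, and $\Psi(c)\to0$ as $c\to0$. One-step differentiation then fits realizable data to any accuracy, without any contraction.
\end{example}

\section{Explicit signals and contractive layers}\label{sec:explicit}

\subsection{The minimax adjoint equation}

Let $\cA$ be a nonempty compact convex set of $d\times d$ matrices $A$ with $I-A$ invertible. A layer \emph{has slopes in} $\cA$ if $f(x)-f(x')\in\{A(x-x'):A\in\cA\}$ for all $f\in\cF$ and $x,x'\in\cX$. This holds when $\cX$ is convex and the maps are $C^1$ with Jacobians in $\cA$. Let $\ell^*$ be the Fenchel conjugate of $\ell$, and set
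\[
\ell_\cA(x)=\sup_{q\in\RR^d}\ \inf_{A\in\cA}\ \big\{\ip{(I-A)^Tq}{x}-\ell^*((I-A)^Tq)\big\}.
\]

\begin{proposition}\label{prop:adjoint}
Every layer with slopes in $\cA$ satisfies $\ell^\OS\ge\ell_\cA$ on $\cS$. Conversely, for every $x\in\RR^d$ and $\epsilon>0$, there is a layer of affine maps with slopes in $\cA$ such that $x\in\cS$ and $\ell^\OS(x)\le\ell_\cA(x)+\epsilon$.
\end{proposition}

\begin{proof}
By definition of $\ell^*$, we have $\ell_\cA(x)=\sup_q\inf_{A\in\cA,\,z\in\RR^d}\{\ell(z)+\ip{q}{(I-A)(x-z)}\}$. If $f$ has slopes in $\cA$ and fixes $z$, then $x-f(x)=(I-A)(x-z)$ for some $A\in\cA$. This proves the first claim.

For the second, apply Lemma~\ref{lem:duality} to $S=\{((I-A)(x-z),\ell(z)):A\in\cA,\ z\in\RR^d\}$, which projects onto $\RR^d$. It gives a random pair $(A,Z)$ with $\EE[(I-A)(x-Z)]=0$ and $\EE\,\ell(Z)\le\ell_\cA(x)+\epsilon$. The random affine map $f=Z+A(\cdot-Z)$ fixes $Z$, and $\EE f$ fixes $x$. The convex hull of its values is a layer on a large ball, and \eqref{eq:mixture} concludes.
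\end{proof}

\begin{remark}[Comparison with implicit differentiation]
The unavoidable gap at $x$ is
\[
\ell(x)-\ell_\cA(x)=\inf_q\ \sup_{A\in\cA}\ \big[\ell(x)+\ell^*((I-A)^Tq)-\ip{(I-A)^Tq}{x}\big].
\]
For convex differentiable $\ell$, the bracket is nonnegative and vanishes exactly when the adjoint equation $(I-A)^Tq=\nabla\ell(x)$ holds. Implicit differentiation solves this equation for the current Jacobian. But the matrix which matters in the proof above is a slope of the \emph{optimal} map, which is unknown. The optimal signal minimizes the worst residual over all admissible matrices, and this is why it has no use for the current one.
\end{remark}

\begin{example}[Contractions in any norm]\label{ex:norm}
Let $|\cdot|$ be a norm with dual norm $|\cdot|_*$, let $\rho\in(0,1)$ and $\kappa=(1+\rho)/(1-\rho)$, and let $\cA$ be the ball of radius $\rho$ for the induced operator norm. Using matrices of rank one, one sees that every $\rho$-contraction has slopes in $\cA$, and that $(I-A)^Tq$ ranges over $\{u:|u-q|_*\le\rho|q|_*\}$.

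For $\ell(x)=|x|$, the conjugate is the indicator of the dual unit ball. This forces $(1+\rho)|q|_*\le1$, and maximizing $\ip qx-\rho|q|_*|x|$ gives $\ell_\cA=\ell/\kappa$. The optimal ratio is $\kappa$.

For $d=1$ and $\ell(x)=e^{-x}$, put $(1-\rho)q=-te^{-x}$. By concavity the infimum over $A$ is attained at $A=\pm\rho$, so
\[
\ell_\cA(x)=e^{-x}\max_{t>0}\min\{t(1-\log t),\ \kappa t(1-\log(\kappa t))\}.
\]
The two concave terms cross at $t=e\kappa^{-\kappa/(\kappa-1)}\in(1/\kappa,1)$, where one increases and the other decreases. The optimal ratio is therefore $(\kappa-1)\kappa^{1/(\kappa-1)}/(e\log\kappa)$, which is Specht's ratio.

In both cases the optimal $q$ is a constant multiple of a subgradient of the loss, as in the usual form of one-step differentiation.
\end{example}

\subsection{Wide layers and surrogate losses}\label{sec:wide}

We now let the dimension grow. The state is $x=(x^1,\dots,x^n)\in(\RR^b)^n$, where the block size $b$ is fixed and the width $n$ is arbitrary. The loss is $\ell(x)=\frac1n\sum_j\varphi(x^j)$, with $\varphi\colon\RR^b\to[0,\infty)$ continuous. Fix $\rho\in(0,1)$, a convex set $\cZ\subset\RR^b$ with at least two points, possibly $\RR^b$, and $c>\inf_\cZ\varphi$.

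Call an instance \emph{$c$-feasible} if its layer consists of Euclidean $\rho$-Lipschitz maps, and some $\theta^*\in\Theta$ satisfies $\cL_\ell(\theta^*)\le c$ and $\bar x_i(\theta^*)\in\cZ^n$ for all $i$. For a random pair $(X,Z)$ in $\RR^b\times\cZ$, set
\[
Q(X,Z)=\EE\big\|\EE[Z\mid X]-X\big\|^2-\rho^2\,\EE\|Z-X\|^2,
\]
and define
\begin{equation}\label{eq:Psirho}
\Psi_\rho(c)=\sup\big\{\EE\,\varphi(X):\ \EE\,\varphi(Z)\le c,\ Q(X,Z)\le0\big\}.
\end{equation}
The following theorem is proved in Appendix~\ref{app:wide}.

\begin{theorem}[Optimal surrogate loss]\label{th:wide}
\leavevmode
\begin{enumerate}
\item[(i)] If $\Psi_\rho(c)<\infty$, there are a constant $C$ and a $\rho^2$-strongly convex function $\tilde\varphi\colon\RR^b\to\RR$ with $1$-Lipschitz gradient, both independent of $n$, with the following property. Let $\tilde\ell(x)=\frac1n\sum_j\tilde\varphi(x^j)$. On every $c$-feasible instance, Algorithm~1 with $p=\nabla\tilde\ell$, $\delta=0$ and $G,\eta$ as in Lemma~\ref{lem:regret} satisfies
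\[
\frac1T\sum_{t<T}\cL_\ell(\theta_t)\le\Psi_\rho(c)+\frac{CGR}{\sqrt T}.
\]
\item[(ii)] For every $s<\Psi_\rho(c)$, there is a width $n$ for which it is NP-hard to reach $\cL_\ell\le s$ on $c$-feasible instances. This holds even when all maps are gradient steps on strongly convex quadratic functions.
\end{enumerate}
\end{theorem}

The surrogate is explicit up to one scalar. Apart from the trivial case where $\varphi\le\Psi_\rho(c)$ everywhere, there is $\beta\ge0$ such that
\begin{equation}\label{eq:surrogate}
\tilde\varphi(x)=\frac{\rho^2}2\|x\|^2+\frac1{2(1-\rho^2)}\min_{y\in\RR^b}\big\{\chi(y)+\|y-(1-\rho^2)x\|^2\big\},
\end{equation}
where $\chi$ is the closed convex envelope of the function equal to $\beta\varphi-\rho^2\|\cdot\|^2$ on $\cZ$ and to $+\infty$ elsewhere.

\begin{example}[Mean absolute error]
Let $b=1$, $\varphi(x)=|x|$, $\cZ=[-1,1]$ and $0<c\le1-\rho^2$. Write $M=\EE[Z\mid X]$ and $\mu=\EE|M|\le c$. The constraint $Q\le0$ reads $(1-\rho^2)\EE(X-M)^2\le\rho^2\EE(Z-M)^2$. Since $\EE Z^2\le\EE|Z|\le c$, we get
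\[
\EE|X|\le\mu+\frac{\rho}{\sqrt{1-\rho^2}}\sqrt{c-\mu^2}.
\]
The right side increases as long as $\mu^2\le(1-\rho^2)c$, hence on $[0,c]$. At $\mu=c$, equality holds for a Bernoulli variable $Z$ of mean $c$ and a suitable constant $X$. Thus
\[
\Psi_\rho(c)=c+\rho\sqrt{\frac{c(1-c)}{1-\rho^2}}.
\]
No ratio independent of the width is possible, however small $\rho>0$ is: the best attainable error is of order $\sqrt c$. Here $\chi(y)=\max(\beta-\rho^2,0)|y|$ on $[-1,1]$, up to a constant. Wherever the constraint $|y|\le1$ is inactive in \eqref{eq:surrogate}, the optimal surrogate is a Huber loss plus $\rho^2x^2/2$.
\end{example}

\subsection{Differentiating more steps}

One may ask whether a well-chosen signal would serve any differentiation method equally well. It would not. At a fixed point with Jacobian $A=J_xF$, differentiating the last $K$ steps replaces $J_\theta F$ in Algorithm~1 by $(I+A+\dots+A^{K-1})J_\theta F$. The case $K=\infty$ is implicit differentiation.

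\begin{proposition}\label{prop:more}
Let $2\le K\le\infty$ and $0.9\le\rho<1$. If $K$ is even or infinite, $1/\sqrt2<\rho<1$ suffices. For every signal $p\colon\RR^2\to\RR^2$ and all distinct $x,z\in\RR^2$, there is an instance of affine $\rho$-contractions, with $N=1$, $\Theta=[0,1]$, $\bar x_1(0)=x$ and $\bar x_1(1)=z$, on which the $K$-step method with exact inner solutions never leaves $\theta_0=0$. If $p$ is continuous and $p(x)\ne0$, the point $0$ is locally attracting.
\end{proposition}

\begin{proof}
For reflections $S_0,S_1$ of the plane, consider
\[
F(y,\theta)=(1-\theta)\big(x+\rho S_0(y-x)\big)+\theta\big(z+\rho S_1(y-z)\big).
\]
Then $J_\theta F(x,0)=(I-\rho S_1)(z-x)$. Since $S_0^2=I$, the matrix $\sum_{j<K}(\rho S_0)^j$ is a positive multiple of $I+\rho_KS_0$. Here $\rho_K=\rho$ if $K$ is even or infinite, and $\rho/(1+\rho^2)\le\rho_K<\rho$ if $K\ge3$ is odd. The $K$-step direction at $\theta=0$ is thus a positive multiple of $\ip{p(x)}{w}$, where
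\[
w=(I+\rho_KS_0)(I-\rho S_1)(z-x).
\]
For $v\ne0$ and $0<r<1$, as $S$ ranges over reflections, $v\pm rSv$ describes the circle of center $v$ and radius $r\|v\|$. It takes every direction within an angle $\arcsin r$ of $v$. So $w$ can take every direction within an angle $\arcsin\rho+\arcsin\rho_K$ of $z-x$. Our hypotheses give $\rho^2+\rho_K^2>1$, so this angle exceeds $\pi/2$.

If $p(x)\ne0$, we can therefore arrange that $\ip{p(x)}w>0$. The projected update then keeps $\theta$ at $0$. When $p$ is continuous, the direction is bounded below by a positive constant near $0$, so $0$ is attracting. If $p(x)=0$, the direction vanishes at $0$ for any choice of reflections.
\end{proof}

Since $x$ and $z$ are arbitrary, these methods can remain at any state while any other one is attainable. On the same instances, with the loss $\|\cdot-z\|$, one-step differentiation reaches an arbitrarily small loss by Theorem~\ref{th:upper} and Example~\ref{ex:norm}.

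\section{Conclusion}

For affinely parameterized layers, the best worst-case guarantee available in polynomial time is given by the one-step envelope of the loss, and one differentiated step attains it. In this sense the Jacobian of the inner map in the state has no value for global optimization. What matters is the vector which is backpropagated. This is a worst-case statement, and exact gradients may still improve a given solution locally. Two questions remain open: which high-dimensional layers, beyond those of Section~\ref{sec:explicit}, have an efficiently computable optimal signal, and what the threshold becomes when fixed points are not unique.

\appendix

\section{Proof of Theorem~\ref{th:wide}}\label{app:wide}

Problem \eqref{eq:Psirho} is a convex program in the finitely supported law $\nu$ of $(X,Z)$. Indeed, the first term of $Q$ equals
\[
\sum_x\frac{\|\sum_z\nu(x,z)(z-x)\|^2}{\sum_z\nu(x,z)},
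\]
with the convention $0/0=0$. This is convex in $\nu$, and all other terms are linear. Slater's condition holds: choose two distinct points of $\cZ$ where $\varphi<c$, let $Z$ be uniform on them, and let $X$ be their midpoint. Then $\EE\,\varphi(Z)<c$ and $Q(X,Z)<0$.

\begin{proof}[Proof of (i)]
Write $\Psi=\Psi_\rho(c)$. By Slater's condition, there are multipliers $\lambda,\tau\ge0$ such that every random pair in $\RR^b\times\cZ$ satisfies
\begin{equation}\label{eq:lagrange}
\EE\,\varphi(X)-\Psi\le\lambda(\EE\,\varphi(Z)-c)+\tau Q(X,Z).
\end{equation}
If $\tau=0$, take $X$ and $Z$ constant with $\varphi(Z)<c$. This shows that $\varphi\le\Psi$ everywhere, and the claim holds with $\tilde\varphi=\|\cdot\|^2/2$.

Assume $\tau>0$. Put $\beta=\lambda/\tau$ and $H(x)=(\varphi(x)-\Psi+\lambda c)/\tau$, and let $\chi$ be as in \eqref{eq:surrogate}. For a constant $X=x$, and with $y=\EE Z$, inequality \eqref{eq:lagrange} reads
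\[
H(x)\le\EE\big[\beta\varphi(Z)-\rho^2\|Z\|^2\big]+\|y-x\|^2+2\rho^2\ip yx-\rho^2\|x\|^2.
\]
Take the infimum over all $Z$ with mean $y$, then the lower semicontinuous closure in $y$. We obtain
\begin{equation}\label{eq:chi}
H(x)\le\chi(y)+\|y-x\|^2+2\rho^2\ip yx-\rho^2\|x\|^2\qquad\text{for all }x,y\in\RR^b.
\end{equation}
In particular $\chi$ is a proper closed convex function, so the minimum in \eqref{eq:surrogate} is a Moreau envelope, attained at a unique point $y(x)$. The second term of \eqref{eq:surrogate} is convex, and its gradient $(1-\rho^2)x-y(x)$ is $(1-\rho^2)$-Lipschitz. Hence $\tilde\varphi$ is $\rho^2$-strongly convex with $1$-Lipschitz gradient, and $\nabla\tilde\varphi(x)=x-y(x)$.

Fix $x$, and write $y=y(x)$ and $q=x-y=\nabla\tilde\varphi(x)$. The optimality condition for $y$ is $2(q-\rho^2x)\in\partial\chi(y)$. For $z\in\cZ$, it gives
\[
\chi(y)\le\beta\varphi(z)-\rho^2\|z\|^2-2\ip{q-\rho^2x}{z-y}.
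\]
Insert this in \eqref{eq:chi} and use $z-y=z-x+q$:
\begin{equation}\label{eq:block}
H(x)\le\beta\varphi(z)+2\ip q{x-z}-\|q\|^2-\rho^2\|x-z\|^2.
\end{equation}

Now let $x\in\cX\subset(\RR^b)^n$, and let $f$ be a $\rho$-Lipschitz map of the layer with fixed point $z\in\cZ^n$. Put $q=(\nabla\tilde\varphi(x^j))_j=n\nabla\tilde\ell(x)$. Since $\|f(x)-z\|\le\rho\|x-z\|$, we have
\[
2\ip q{f(x)-z}\le\|q\|^2+\rho^2\|x-z\|^2.
\]
Sum \eqref{eq:block} over the $n$ blocks, use this inequality, and multiply by $\tau/n$:
\[
\ell(x)\le\Psi+\lambda(\ell(z)-c)+2\tau\ip{\nabla\tilde\ell(x)}{x-f(x)}.
\]
Apply this with $x=\bar x_i(\theta_t)$, $f=F_i(\cdot,\theta^*)$ and $z=\bar x_i(\theta^*)$, and average over $i$ and $t$. Since $\cL_\ell(\theta^*)\le c$, Lemma~\ref{lem:regret} gives the claim with $C=2\tau$.
\end{proof}

\begin{proof}[Proof of (ii)]
Choose a feasible law in \eqref{eq:Psirho} with $\EE\,\varphi(X)>s$, and mix it with a small amount of the Slater law. By convexity, we obtain a pair with
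\[
\EE\,\varphi(X)>s,\qquad\EE\,\varphi(Z)<c,\qquad Q(X,Z)<0.
\]
Perturbing the law of $X$ while keeping the conditional laws of $Z$, we may assume that $X$ has rational probabilities. Let $n$ be a multiple of their common denominator, and let $x\in(\RR^b)^n$ be a vector whose blocks have the law of $X$ as empirical distribution. Let $W\in\cZ^n$ have independent blocks, with $W^j$ distributed as $Z$ given $X=x^j$. Then $\ell(x)>s$, $\EE\,\ell(W)<c$, and
\[
\frac1n\|\EE W-x\|^2=\EE\big\|\EE[Z\mid X]-X\big\|^2.
\]
The variable $\frac1n\|W-x\|^2$ is an average of independent, uniformly bounded variables, and has mean $\EE\|Z-X\|^2$. Its variance is $O(1/n)$, so $n^{-1/2}\,\EE\|W-x\|\to(\EE\|Z-X\|^2)^{1/2}$. Since $Q(X,Z)<0$, we can fix $n$ so large that
\[
u=\frac{\EE W-x}{\EE\|W-x\|}\qquad\text{satisfies}\qquad\|u\|\le\rho.
\]

For each value $w$ of $W$, choose a symmetric matrix $A_w$ with $\|A_w\|_\op\le\rho$ and $A_w(w-x)=\|w-x\|u$. If $w=x$ or $u=0$, take $A_w=0$. Otherwise take $\|u\|$ times the identity or a reflection which sends the direction of $w-x$ to that of $u$. The random map $f=W+A_W(\cdot-W)$ fixes $W$, and
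\[
(\EE f)(x)=\EE W-\big(\EE\|W-x\|\big)u=x.
\]
The convex hull of the values of $f$ is a layer on a large ball. Each of its elements is affine with a symmetric linear part of norm at most $\rho$, so it is a unit gradient step on a quadratic function whose Hessian has spectrum in $[1-\rho,1+\rho]$. Apply Lemma~\ref{lem:hard} with $h=\ell$ and $Y$ constant. Under its promise, every $\bar x_i(\theta^*)$ is a value of $W$, so the instance is $c$-feasible.
\end{proof}

\end{document}
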